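\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{mathrsfs,amsmath,amssymb}
\usepackage{fullpage}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{pro}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{rem}[teo]{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\LL}{\mathsf{L}}

\title{Free mutual information beyond two projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We prove the equality $i^*=-\chi_{orb}$ for every Connes-embeddable finite family of finitely generated algebras whose liberation gradient is the gradient of a trace polynomial and has Lipschitz constant at most $1/4$. The algebras need not be hyperfinite. The equality also persists when two projections of trace $1/2$, whose angle density is a positive trigonometric polynomial, are coupled to other variables by a weak polynomial interaction. For an arbitrary embeddable family we bound the gap between the two quantities by a remainder. This remainder vanishes for any two projections, which recovers a theorem of Hamdi. As an application we compute $i^*$ for the free Gaussian channel with a small embeddable input, and for weakly correlated semicircular families.
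\end{abstract}
\maketitle

\section{Introduction}
Classical mutual information is a relative entropy. It is also the integral of a Fisher information along a diffusion that makes the variables independent. In free probability these two descriptions lead to separate definitions. The second gives Voiculescu's free mutual information $i^*$ \cite{Voi}. The first gives the negative of the orbital free entropy $\chi_{orb}$ of Hiai, Miyamoto and Ueda \cite{HMU,Ued}. Following work of Collins and Kemp \cite{CK} and of Izumi and Ueda \cite{IU} on projections of trace $1/2$, Hamdi \cite{Ham} obtained
\begin{equation}\label{hamdi}
i^*\left(\mathbb{C}P+\mathbb{C}(I-P);\mathbb{C}Q+\mathbb{C}(I-Q)\right)=-\chi_{orb}(P,Q)
\end{equation}
for all pairs of projections. These proofs use the fact that two projections are described by a single measure. For general algebras, Ueda has related the question to a large deviation problem \cite{Ued2,Ued3}.

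More is known about the free entropies $\chi$ and $\chi^*$. One always has $\chi\le\chi^*$ \cite{BCG,JP}, and Dabrowski \cite{Dab} and Jekel \cite{Jek} proved equality for suitable convex potentials. The inequality can be strict with both sides finite \cite{OAI,Jek2}, so one should expect an extension of \eqref{hamdi} to need hypotheses. Convexity cannot play this role, since a convex function on a unitary group is constant. We use the curvature of the group instead. Unitary matrix models at weak coupling were studied by Collins, Guionnet and Maurel-Segala \cite{CGM}, and were connected with $\chi_{orb}$ by Hiai and Ueda \cite{HU}. Our aim is to connect them with $i^*$.

Let $\mathbf X_0,\dots,\mathbf X_n$ be finite tuples of self-adjoint elements in a tracial $W^*$-probability space, where $\mathbf X_0$ may be empty. Let $A_k$ be the unital algebra generated by $\mathbf X_k$, and let $\tau$ be the joint law of $\mathbf X=(\mathbf X_0,\dots,\mathbf X_n)$. We call $\tau$ \emph{embeddable} if it is a limit of laws of uniformly bounded matrices. Let $\tau_t$ be the law obtained by conjugating $\mathbf X_1,\dots,\mathbf X_n$ by free unitary Brownian motions at time $t$, free from each other and from $\mathbf X$. Put
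\begin{equation*}
i^*(\tau)=i^*(A_1;\dots;A_n:A_0)=\frac12\int_0^\infty\varphi^*(\tau_t)\,dt,\qquad
\Lambda(\tau)=-\chi_{orb}(\mathbf X_0,\dots,\mathbf X_n).
\end{equation*}
Here $\varphi^*=\|J\|^2$, and $J=(J_1,\dots,J_n)$ is the liberation gradient, normalized in \eqref{defJ} to be self-adjoint. For empty $\mathbf X_0$ we get $i^*(A_1;\dots;A_n)$. For $n=1$ we get $i^*(A_1;A_0)$, see \cite[Remarks 10.2]{Voi}.

Let $\mathscr X_N$ be the set of tuples $x=(x_0,\dots,x_n)$ of Hermitian $N\times N$ matrices in which each entry has its spectrum inside that of the corresponding entry of $\mathbf X$. An $n$-tuple of unitaries acts by $U\cdot x=(x_0,U_1x_1U_1^*,\dots,U_nx_nU_n^*)$. Write $\tr$ for the normalized trace. For $n$-tuples of Hermitian matrices set $\langle H,H'\rangle=\sum_k\tr(H_kH'_k)$, with norm $\|\cdot\|$. For a function $f$ and a field $v$ of such tuples, define
\begin{equation*}
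\partial_Hf(x)=\frac{d}{ds}\Big|_{s=0}f(e^{\ii sH}\cdot x)=\langle H,\nabla f(x)\rangle,\qquad
\Lip(v)=\sup_{x}\sup_{\|H\|=1}\|\partial_Hv(x)\|.
\end{equation*}
A \emph{potential} $h$ is a real-valued polynomial in the traces of monomials. Its gradient is given by a formula independent of $N$, which can be evaluated at $\mathbf X$. We put
$$\LL(h)=\sup_N\Lip(\nabla h).$$
This is finite. For example, $\LL(\Re\tr q)\le4d^2$ for a monomial $q$ of degree $d$ in contractions.

Write $\sigma\sim\tau$ if the two laws agree on each $\mathbf X_k$ separately. If $\Lambda(\tau)<\infty$ and $\tau$ minimizes $\Lambda+h$ among the laws $\sigma\sim\tau$, we call $\tau$ an \emph{equilibrium} for $h$ (compare \cite{HU}). Finally, let
\begin{align*}
\Lambda_L(\tau)&=\sup_{\LL(h)\le L}\Big\{\min_{\sigma\sim\tau}\big(\Lambda(\sigma)+h(\sigma)\big)-h(\tau)\Big\},\\
\mathscr R(\tau)&=\sup_{0<t_1<t_2<\infty}\ \liminf_{L\to\infty}\ L\int_{t_1}^{t_2}(\Lambda-\Lambda_L)(\tau_t)\,dt .
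\end{align*}
We shall see that $\Lambda_L\uparrow\Lambda$, and that $\Lambda(\tau_t)<\infty$ for embeddable $\tau$ and $t>0$. The remainder $\mathscr R$ measures the speed of this approximation. We can now state the main theorem.

\begin{teo}\label{main}
Let $\tau$ be embeddable. Then
$$i^*(A_1;\dots;A_n:A_0)=-\chi_{orb}(\mathbf X_0,\dots,\mathbf X_n)$$
in each of the following cases. In the first two the common value is finite.
\begin{enumerate}
\item[(a)] $J(\tau)=\nabla h(\mathbf X)$ for a potential with $\LL(h)\le1/4$.
\item[(b)] $R=2P-1$ is an entry of $\mathbf X_1$ and $S=2Q-1$ is an entry of $\mathbf X_0$, for projections $P,Q$ of trace $1/2$; the distribution of $RS$ has as density a strictly positive trigonometric polynomial $\rho=1+2\sum_{k\ge1}m_k\cos k\theta$; and
$$J(\tau)=\nabla(\Phi+h)(\mathbf X),\qquad \Phi=-\sum_{k\ge1}\frac{m_k}{k}\tr\big((RS)^k\big),\qquad \LL(h)\le\varepsilon(\rho).$$
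Here $h$ is a potential and $\varepsilon(\rho)>0$ depends only on $\rho$.
\item[(c)] $\mathscr R(\tau)=0$. This condition holds for every pair of projections.
\end{enumerate}
\end{teo}

Case (c) contains \eqref{hamdi}. In case (b), $\nabla\Phi$ is the liberation gradient of the pair $(P,Q)$ alone, and the mutual information can be arbitrarily large (Remark \ref{example}). The next theorem needs no smallness assumption. Set
$$T(L)=\infty\quad\text{for }L\le\tfrac14,\qquad T(L)=4\log\frac{4L}{4L-1}>\frac1L\quad\text{for }L>\tfrac14 .$$

\begin{teo}\label{general}
Let $\tau$ be embeddable.
\begin{enumerate}
\item We have $\Lambda_{1/4}(\tau)\le i^*(\tau)\le\Lambda(\tau)\le i^*(\tau)+\mathscr R(\tau)$.
\item If $\tau$ is an equilibrium for any potential $h$, then $J(\tau)=\nabla h(\mathbf X)$ and
$$\Lambda(\tau)-\Lambda(\tau_t)=\frac12\int_0^t\varphi^*(\tau_r)\,dr\qquad\text{for }0\le t<T(\LL(h)).$$
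\end{enumerate}
\end{teo}

Equilibria exist for every potential and all embeddable marginals. Hence case (a) occurs for all such marginals and every $h$ with $\LL(h)\le1/4$. The middle inequality in (1) is an adaptation of \cite{BCG,JP}; our contribution lies in the two outer ones. We do not claim that $1/4$ is optimal, or that $\mathscr R$ always vanishes.

Case (a) gives free versions of two formulas of Shannon.

\begin{cor}\label{channel}
Let $X=(X_1,\dots,X_p)$ be an embeddable self-adjoint tuple with $\sum_k\|X_k\|_\infty\le1/33$, and let $Z$ be a standard semicircular $p$-tuple free from $X$. Then
$$i^*(\mathbb C\langle X\rangle;\mathbb C\langle X+Z\rangle)=-\chi_{orb}(X,X+Z)=\chi(X+Z)-\chi(Z).$$
In particular, let $X,Y$ be standard semicircular $p$-tuples which are jointly semicircular, with $\tau(X_jY_k)=\delta_{jk}c_k$, $c_k>0$ and $\sum_kc_k\le1/67$. Then
$$i^*(\mathbb C\langle X\rangle;\mathbb C\langle Y\rangle)=-\chi_{orb}(X,Y)=-\frac12\sum_k\log(1-c_k^2).$$
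\end{cor}

Section 2 collects facts on the heat flow of random matrix ensembles. Section 3 shows that the score of this flow stays Lipschitz and stays close to a trace polynomial. The idea of propagating trace polynomial approximations through a splitting scheme is due to Jekel \cite{Jek}, in the convex Euclidean setting. The Lipschitz bound is a Bakry--\'Emery argument \cite{BGL} applied to Killing derivatives; see \cite{FMS} for related heat flow estimates. Section 4 contains the proofs of the results above.

\section{Reminder and preliminaries}

\subsection{The two quantities}
A law is a tracial state on the universal free product of the algebras of continuous functions on the spectra of the generators. Laws form a compact metrizable space. After rescaling, we assume whenever convenient that the generators are contractions.

Let $\delta_k$ be the derivation that sends each entry $y$ of $x_k$ to $y\otimes1-1\otimes y$ and kills the other generators. The liberation gradient $J(\sigma)\in L^2(\sigma)^n$ is defined by
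\begin{equation}\label{defJ}
\sum_k\sigma(J_kq_k)=-\ii\sum_k\sigma\otimes\sigma(\delta_kq_k)
\end{equation}
for all polynomials $q_1,\dots,q_n$. Voiculescu's gradients are the $\ii J_k$. If $J(\sigma)$ does not exist, then $\varphi^*(\sigma)=\infty$.

Scalar unitaries act trivially, so we work with $G=SU(N)^n$ and its Haar probability measure $\gamma$. By \cite{Ued} and \cite[Section 3]{Ued2},
\begin{equation}\label{deforb}
\Lambda(\sigma)=\sup_{O}\liminf_{N\to\infty}\Big(-\frac1{N^2}\log\sup_{\xi\in\mathscr X_N}\gamma\{U:\mathrm{law}(U\cdot\xi)\in O\}\Big),
\end{equation}
where $O$ runs over the neighborhoods of $\sigma$. The restriction on spectra in $\mathscr X_N$ is harmless. Indeed, moving the eigenvalues of a microstate to the nearest points of the prescribed spectra is a small change in $2$-norm, and it commutes with the action.

The function $\Lambda$ is lower semicontinuous and is finite only on embeddable laws. It vanishes on free products of embeddable marginals, by asymptotic freeness \cite{Voi2}. Equilibria therefore exist by compactness. The potentials $l\sum_{\deg q\le l}|\tr q-\tau(q)|^2$, with $q$ a monomial and $l\to\infty$, show that $\Lambda_L(\tau)\uparrow\Lambda(\tau)$.

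Put $P_N(h,\xi)=-N^{-2}\log\int e^{-N^2h(U\cdot\xi)}d\gamma(U)$. If the marginals of $\xi_N$ converge to those of $\tau$, then
\begin{equation}\label{laplace}
\liminf_N P_N(h,\xi_N)\ge\min_{\sigma\sim\tau}\big(\Lambda(\sigma)+h(\sigma)\big).
\end{equation}
To see this, cover $\{\sigma\sim\tau\}$ by finitely many open sets on which $h$ is almost constant and which almost attain the supremum in \eqref{deforb}. For large $N$ their union contains the law of every $U\cdot\xi_N$.

\subsection{Calculus on $G$}
The norm $\|\cdot\|$ on traceless tuples defines a bi-invariant metric on $G$. Its Ricci curvature is $N^2/2$ and its diameter is at most $2\pi\sqrt n$. Functions on an orbit are pulled back to $G$ by $U\mapsto U\cdot\xi$, and the $\partial_H$ become right-invariant vector fields. For an orthonormal basis $(H_a)$ put
$$\Delta=\frac1{2N^2}\sum_a\partial_{H_a}^2 .$$
This is a multiple of the Laplace--Beltrami operator, so it commutes with every $\partial_H$. For a field $b$ we write $\partial_bv(x)=\partial_Hv(x)|_{H=b(x)}$. Since $\operatorname{ad}(\ii H)$ is skew-symmetric,
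\begin{equation}\label{killing}
\nabla\langle\nabla f,\nabla g\rangle=\partial_{\nabla f}\nabla g+\partial_{\nabla g}\nabla f .
\end{equation}
Let $B_t$ be the Brownian motion on $G$ with generator $\Delta$ and $B_0=1$. Laplacian comparison, and the identity $\E B_t^*HB_t=e^{-t}H$ for traceless $H$, give
\begin{equation}\label{BM}
\E\dist(B_t,1)^2\le nt,\qquad \E\|B_t^*HB_t-H\|^2\le2t\|H\|^2 .
\end{equation}

A \emph{trace polynomial} is a linear combination of monomials multiplied by products of traces of monomials. Let $\mathscr T$ be the class of sequences $v=(v_N)$ of functions or fields on $\mathscr X_N$ that lie in the closure of the trace polynomials for the seminorm
$$|v|_{\mathscr T}=\limsup_{N}\sup_{x\in\mathscr X_N}\|v_N(x)\|.$$
By continuity, $v\in\mathscr T$ has a value $v(\sigma)$ at each embeddable law $\sigma$, which is a scalar or an element of $L^2(\sigma)^n$.

On trace polynomials of bounded degree, $\Delta$ acts as $D+N^{-2}D'$ with $D,D'$ independent of $N$ (the computation is as in \cite{DHK}). Hence $e^{t\Delta}$ maps a trace polynomial to a trace polynomial with convergent coefficients, and $e^{t\Delta}\mathscr T\subset\mathscr T$.

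\subsection{Ensembles}
An \emph{ensemble} consists of points $\xi_N\in\mathscr X_N$ and random elements $U\in G$, for $N$ in an infinite set. It \emph{converges} to $\sigma$ if the law of $U\cdot\xi_N$ tends to $\sigma$ in probability. When $U$ has density $p$, its entropy, score and Fisher information are
$$\Ent_N=N^{-2}\int p\log p\,d\gamma,\qquad s=-N^{-2}\nabla\log p,\qquad I_N=\E\|s\|^2 .$$
The last two are used only for smooth positive $p$. Integration by parts gives $2\E\Delta f=\E\langle s,\nabla f\rangle$. For a tuple $q$ of polynomials it gives
\begin{equation}\label{ibp}
\E\langle s,q\rangle=\frac1{N^2}\E\sum_a\langle H_a,\partial_{H_a}q\rangle=-\ii\,\E\sum_k\tr\otimes\tr(\delta_kq_k).
\end{equation}

\begin{lem}\label{ens}
Suppose that an ensemble converges to $\sigma$.
\begin{enumerate}
\item We have $\Lambda(\sigma)\le\liminf\Ent_N$. If $\Lambda(\sigma)<\infty$, some ensemble converging to $\sigma$ has $\Ent_N\to\Lambda(\sigma)$.
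\item We have $\varphi^*(\sigma)\le\liminf I_N$. If $I_N$ is bounded and $v\in\mathscr T$, then $\E\langle s,v\rangle\to\langle J(\sigma),v(\sigma)\rangle$ and $\E\|v\|^2\to\|v(\sigma)\|^2$.
\item If $v\in\mathscr T$ and $\E\|s-v\|^2\to0$, then $J(\sigma)=v(\sigma)$ and $I_N\to\varphi^*(\sigma)$.
\end{enumerate}
\end{lem}
\begin{proof}
For the inequality in (1), apply $\mathbb P(U\in F)\log(1/\gamma(F))\le N^2\Ent_N+\log2$ to the sets $F$ in \eqref{deforb}. For the second assertion, condition $\gamma$ on almost optimal such sets, with $O$ shrinking to $\sigma$.

By \eqref{ibp}, the right side of \eqref{defJ} has modulus at most $\liminf I_N^{1/2}\|q\|_{L^2(\sigma)}$. This gives the inequality in (2), and the limits when $v$ is a polynomial. They extend to trace polynomials because traces converge in probability, and to $\mathscr T$ by the Cauchy--Schwarz inequality. Assertion (3) follows from (2).
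\end{proof}

The \emph{heat flow} of an ensemble is $B_tU$, with $B$ independent of $U$. If the ensemble converges to $\tau$, its heat flow at time $t$ converges to $\tau_t$ \cite{Bia}. For $t>0$, de Bruijn's identity, the Li--Yau inequality \cite{LY} and the Bakry--\'Emery estimate \cite{BGL} read
\begin{equation}\label{heat}
\Ent_N(t)=\frac12\int_t^\infty I_N(r)\,dr,\qquad I_N(t)\le\frac nt,\qquad I_N(t+r)\le e^{-r/2}I_N(t).
\end{equation}
The first and third also hold at $t=0$ if the initial density is smooth and positive.

\begin{pro}\label{easy}
Let $\tau$ be embeddable. Then $\Lambda(\tau_t)$ is finite for $t>0$ and tends to $0$ as $t\to\infty$. Moreover, $\varphi^*(\tau_t)\le n/t$ and
\begin{equation}\label{easyineq}
\Lambda(\tau_t)+\frac12\int_0^t\varphi^*(\tau_r)\,dr\le\Lambda(\tau).
\end{equation}
In particular $i^*(\tau)\le\Lambda(\tau)$.
\end{pro}
\begin{proof}
For the first three assertions, take $\xi_N\to\tau$ and $U=1$, and combine \eqref{heat} with Lemma \ref{ens}. For \eqref{easyineq} we argue as in \cite{JP}. Assume $\Lambda(\tau)<\infty$ and take an ensemble with $\Ent_N(0)\to\Lambda(\tau)$. Since $\Ent_N(0)\ge\Ent_N(t)+\frac12\int_0^tI_N$, the claim follows from Lemma \ref{ens} and Fatou's lemma.
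\end{proof}

\section{Regularity properties of the score}

If $e^{-N^2g_t}$ solves the heat equation, then $\partial_tg=\Delta g-\frac12\|\nabla g\|^2$. For case (b) we also need a background field $w_t=\nabla\Phi_t$. Here $\Phi_t=\sum_qc_q(t)\tr q$ is a real series over monomials in contractions, with
\begin{equation}\label{background}
\sum_q(\deg q)^3\sup_t\big(|c_q(t)|+|c_q'(t)|\big)<\infty .
\end{equation}
Let $g_0$ be a real function on $\mathscr X_N$ which is smooth along orbits, and consider
\begin{equation}\label{HJ}
\partial_tg=\Delta g-\langle w_t,\nabla g\rangle-\tfrac12\|\nabla g\|^2 .
\end{equation}
This equation is linear in $e^{-N^2g}$, so it has a smooth solution on each orbit. By \eqref{killing}, the fields $u=\nabla g$ and $v=w+u$ satisfy
\begin{equation}\label{burgers}
\partial_tu=\Delta u-\partial_vu-\partial_uw .
\end{equation}

\begin{pro}\label{lip}
There is a constant $C_w$, depending only on the sum in \eqref{background} and equal to $0$ when $w=0$, with the following property. Let
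$$y'=y^2+(C_w-\tfrac14)y,\qquad y(0)\ge\Lip(u_0).$$
As long as $y$ exists, $\Lip(u_t)\le y(t)$, and each component of $u_t$ has operator norm at most $\pi y(t)$. If $w=0$, then also $\sup\|u_t\|\le e^{-t/4}\sup\|u_0\|$.
\end{pro}

When $w=0$ and $y(0)=L$, the solution exists on $[0,T(L))$. It stays at most $1/4$ if $L\le1/4$.

\begin{proof}
Fix an orbit and let $\lambda(t)$ be the Lipschitz constant of $u_t$ on it. Let $H$ have a rank one projection in one component and zeros elsewhere. The function $\theta\mapsto g_t(e^{\ii\theta H}\cdot x)$ is $2\pi$-periodic, and its second derivative is bounded by $\lambda/N$. Its first derivative is therefore bounded by $\pi\lambda/N$. Thus the components of $u_t$ have operator norm at most $\pi\lambda$.

Differentiating the series for $w$ term by term, we obtain
\begin{equation}\label{source}
\Lip(w)\le C,\qquad \Lip(\partial_uw)\le C\lambda .
\end{equation}
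In the second bound the derivative falls either on $u$, or on a letter of $w$. In the latter case we estimate $u$ in operator norm.

For a unit vector $H'$ put $\psi=\langle H',u\rangle$. Equation \eqref{burgers} and Bochner's formula give
$$(\partial_t-\Delta+\partial_v)\|\nabla\psi\|^2\le-\tfrac12\|\nabla\psi\|^2-2\operatorname{Hess}(\Phi+g)(\nabla\psi,\nabla\psi)+2C\lambda\|\nabla\psi\| .$$
The curves $e^{\ii sH}U$ are geodesics, so $\operatorname{Hess}(\Phi+g)(H,H)=\langle H,\partial_Hv\rangle\ge-(\lambda+C)\|H\|^2$. Now $\lambda^2$ is the maximum of $\|\nabla\psi\|^2$ over the compact set of pairs $(U,H')$. The maximum principle gives, for the upper right derivative,
$$(\lambda^2)'\le2\big(\lambda+2C-\tfrac14\big)\lambda^2 .$$
Hence $\lambda\le y$ with $C_w=2C$.

When $w=0$, Bochner's formula applied to $g$ gives $(\partial_t-\Delta+\partial_u)\|u\|^2\le-\frac12\|u\|^2$. This proves the last assertion.
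\end{proof}

\begin{pro}\label{approx}
Suppose that $u_0\in\mathscr T$ and that $\Lip(u_t)$ is bounded uniformly in $N$ and $t\in[0,T]$. Then $u_t\in\mathscr T$ for $t\le T$, and $\sup_x\|u_t-u_{t'}\|\le C|t-t'|^{1/2}$ on $[0,T]$, uniformly in $N$. If $w=0$ and $g_0\in\mathscr T$, then also $g_t\in\mathscr T$.
\end{pro}
\begin{proof}
The constants below do not depend on $N,x,t$ or $\delta\le1$. By the proof of Proposition \ref{lip}, the fields $v$ and $\partial_uw$ are uniformly bounded and uniformly Lipschitz. Solve the random differential equation
$$V_r'=-\ii B_r^*\,v_{t+\delta-r}(x_r)\,B_rV_r,\qquad V_0=1,\qquad x_r=B_rV_r\cdot x .$$
The process $x_r$ has generator $\Delta-\partial_{v_{t+\delta-r}}$. By \eqref{burgers} and It\^o's formula,
\begin{equation}\label{FK}
u_{t+\delta}(x)=\E u_t(x_\delta)-\E\int_0^\delta(\partial_uw)_{t+\delta-r}(x_r)\,dr .
\end{equation}
By \eqref{BM} we have $\E\dist(B_rV_r,1)\le C\sqrt r$. So \eqref{FK} gives the H\"older bound in time for $u$, and hence for $v$ and $\partial_uw$.

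Put $b=v_t(x)$. The curve $e^{\ii rb}V_r$ has speed $\|B_r^*v_{t+\delta-r}(x_r)B_r-b\|$. By the preceding bounds and \eqref{BM}, the expectation of this speed is at most $C\sqrt\delta$. Thus $\E\dist(V_\delta,e^{-\ii\delta b})\le C\delta^{3/2}$, and \eqref{FK} becomes
\begin{equation}\label{split}
u_{t+\delta}(x)=(e^{\delta\Delta}u_t)\big(e^{-\ii\delta(w_t+u_t)(x)}\cdot x\big)-\delta\,\partial_{u_t}w_t(x)+O(\delta^{3/2}).
\end{equation}

Let $d(t)$ be the distance from $u_t$ to $\mathscr T$. Let $p$ be a trace polynomial field, which we may take Hermitian and traceless, and put $\eta=|u_t-p|_{\mathscr T}$. We replace the three occurrences of $u_t$ in \eqref{split} by $p$, starting with the one in the exponent. This one costs $C\delta\eta$, because $\Lip(e^{\delta\Delta}u_t)\le\Lip(u_t)$. The one under $e^{\delta\Delta}$ then costs $\eta$, and the last one costs $C\delta\eta$. No Lipschitz bound on $p$ is used.

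The resulting field belongs to $\mathscr T$. Indeed, $e^{\delta\Delta}p$ is a trace polynomial with convergent coefficients, and the series for $w_t$, for $\partial_pw_t$ and for the exponential converge uniformly in operator norm. Therefore
$$d(t+\delta)\le(1+C\delta)d(t)+C\delta^{3/2}.$$
Iterating from $d(0)=0$ and letting $\delta\to0$, we get $d(t)=0$.

Finally, if $w=0$ then $g_t=e^{t\Delta}g_0-\frac12\int_0^te^{(t-r)\Delta}\|u_r\|^2dr$. The integrand lies in $\mathscr T$, and by \eqref{BM} and the bounds on $u$ it is H\"older in $r$, uniformly in $N$ and $x$. Approximation by Riemann sums shows that $g_t\in\mathscr T$.
\end{proof}

The next lemma compares the true score with an approximate one.

\begin{lem}\label{stable}
Let $s_t$ be the score of the heat flow of an ensemble with smooth positive density. Let $v_t$ be smooth traceless fields with $\Lip(v_t)\le C$, and put $\mathcal E_t=\partial_tv-\Delta v+\partial_vv$. Then
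$$\frac d{dt}\E\|s_t-v_t\|^2\le(2C+1)\,\E\|s_t-v_t\|^2+\E\|\mathcal E_t\|^2,$$
where expectations refer to the ensemble at time $t$.
\end{lem}
\begin{proof}
By \eqref{burgers} with $w=0$, we have $\partial_ts=\Delta s-\partial_ss$. Hence $e=s-v$ satisfies $\partial_te=\Delta e-\partial_se-\partial_ev-\mathcal E$. For $\psi=\|e\|^2$ this gives
$$\partial_t\psi\le\Delta\psi-\partial_s\psi+(2C+1)\psi+\|\mathcal E\|^2 .$$
It remains to use $\frac d{dt}\E\psi=\E(\partial_t\psi+\Delta\psi)$ and $2\E\Delta\psi=\E\partial_s\psi$.
\end{proof}

To start this comparison we need an ensemble with a prescribed score.

\begin{lem}\label{start}
Let $\tau$ be embeddable, with $J(\tau)=\nabla h(\mathbf X)$ for a potential $h$. Then some ensemble with smooth positive densities converges to $\tau$ and satisfies $\E\|s-\nabla h\|^2\to0$.
\end{lem}
\begin{proof}
Take $\xi_N\to\tau$, and let $U_r$ be the diffusion on $G$ with generator $\Delta-\frac12\partial_{\nabla h}$ and $U_0=1$. For a monomial $q$, the martingale part of $\tr q(U_r\cdot\xi_N)$ has quadratic variation $O(N^{-2})$ on bounded intervals. Its drift is the value, at the current law, of
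$$\Psi_q(\sigma)=-\frac\ii2\sum_k\sigma\otimes\sigma(\delta_k\nabla_k\tr q)-\frac12\langle\nabla h,\nabla\tr q\rangle_\sigma .$$
The paths of laws are therefore tight, and any limit satisfies $\sigma_r(q)=\tau(q)+\int_0^r\Psi_q(\sigma_{r'})\,dr'$. By hypothesis $\Psi_q(\tau)=0$.

We show that $\sigma_r=\tau$ by Ovsyannikov's iteration. Let $\epsilon_d(r)\le2$ be the largest value of $|\sigma_r(q)-\tau(q)|$ over monomials of degree at most $d$. Counting terms, we find for such $q$ that
$$|\Psi_q(\sigma_r)-\Psi_q(\tau)|\le Cd\sum_{j\le d+\deg h}\epsilon_j(r).$$
Put $\|\epsilon\|_\beta=\sup_d\beta^{-d}\epsilon_d$. For $2\le\beta<\beta'\le3$ it follows that
$$\|\epsilon(r)\|_{\beta'}\le\frac{C'}{\beta'-\beta}\int_0^r\|\epsilon(r')\|_\beta\,dr' .$$
Applying this $l$ times with equal steps gives $\|\epsilon(r)\|_3\le2(C'lr)^l/l!$, which tends to $0$ if $r<1/(eC')$. Repeating the argument gives $\sigma_r=\tau$ for all $r$. Thus the law of $U_r\cdot\xi_N$ tends to $\tau$ in probability, locally uniformly in $r$.

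Let $F_N(r)\ge0$ be $N^{-2}$ times the entropy of $U_r$ relative to the invariant probability measure, which is proportional to $e^{-N^2h}\gamma$. Then $F_N'=-\frac12\E\|s-\nabla h\|^2$, where $s$ is the score of $U_r$. The Bakry--\'Emery curvature of this measure is at least $-N^2\LL(h)$, and our time $1$ corresponds to Riemannian time $1/(2N^2)$. Wang's log-Harnack inequality \cite[Section 5.6]{BGL} and the diameter bound therefore give $F_N(1)\le C$, uniformly in $N$.

So for every $l$ there is $r_N\in[1,l+1]$ at which $\E\|s-\nabla h\|^2\le2C/l$. Letting $l$ tend to infinity slowly with $N$ gives the required ensemble.
\end{proof}

\section{Proof of the main results}

\subsection{The reverse inequality}

\begin{proof}[Proof of Theorem \ref{general}]
Let $h$ be a potential, and let $g_t$ solve \eqref{HJ} with $w=0$ and $g_0=h$. Fix $0<t<T(\LL(h))$. By Propositions \ref{lip} and \ref{approx}, both $g_r$ and $u_r$ belong to $\mathscr T$ for $r\le t$.

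Take $\xi_N\to\tau$ and let $s_r$ be the score of $B_r$. Then
$$\frac d{dr}\E g_r(B_r\cdot\xi_N)=\E\big(2\Delta g_r-\tfrac12\|u_r\|^2\big)=\E\big(\langle s_r,u_r\rangle-\tfrac12\|u_r\|^2\big).$$
By \eqref{heat}, the right side is bounded by $C(1+r^{-1/2})$. Lemma \ref{ens} and dominated convergence yield
\begin{equation}\label{identity}
g_t(\tau_t)-h(\tau)=\frac12\int_0^t\Big(\varphi^*(\tau_r)-\|J(\tau_r)-u_r(\tau_r)\|^2\Big)dr .
\end{equation}

Next take an ensemble converging to $\tau_t$, with base points $\xi_N'$ and $\Ent_N\to\Lambda(\tau_t)$. The heat semigroup preserves $\gamma$, so $P_N(g_t,\xi'_N)=P_N(h,\xi'_N)$. Jensen's inequality gives $\Ent_N+\E g_t\ge P_N(h,\xi_N')$. By \eqref{laplace},
\begin{equation}\label{lower}
\Lambda(\tau_t)+g_t(\tau_t)\ge\min_{\sigma\sim\tau}\big(\Lambda(\sigma)+h(\sigma)\big).
\end{equation}
Combining \eqref{identity} and \eqref{lower}, we arrive at
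\begin{equation}\label{reverse}
\Lambda_L(\tau)\le\Lambda(\tau_t)+\frac12\int_0^t\varphi^*(\tau_r)\,dr,\qquad t<T(L).
\end{equation}
Taking $L=1/4$ and $t\to\infty$ gives $\Lambda_{1/4}(\tau)\le i^*(\tau)$.

By Proposition \ref{easy}, the function $\Gamma(t)=\Lambda(\tau_t)-i^*(\tau_t)$ is finite and nonincreasing on $(0,\infty)$, and tends to $0$. Applying \eqref{reverse} to $\tau_t$, with time $1/L$, gives
$$\Gamma(t)-\Gamma(t+1/L)\le(\Lambda-\Lambda_L)(\tau_t).$$
Integrate over $[t_1,t_2]$, multiply by $L$, and let $L\to\infty$. By monotonicity we get $\Gamma(2t_1)-\Gamma(t_2)\le\mathscr R(\tau)$. Letting $t_2\to\infty$ gives $\Lambda(\tau_{2t_1})\le i^*(\tau)+\mathscr R(\tau)$. Since $\Lambda$ is lower semicontinuous, we may let $t_1\to0$. Together with Proposition \ref{easy}, this proves (1).

If $\tau$ is an equilibrium for $h$, the right side of \eqref{lower} is $\Lambda(\tau)+h(\tau)$. Then \eqref{identity}, \eqref{lower} and \eqref{easyineq} force equality in \eqref{easyineq}. They also force $J(\tau_r)=u_r(\tau_r)$ for almost every $r<t$. Since $|u_r-\nabla h|_{\mathscr T}\le C\sqrt r$, letting $r\to0$ in \eqref{defJ} gives $J(\tau)=\nabla h(\mathbf X)$.
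\end{proof}

\subsection{Polynomial liberation gradients}

\begin{proof}[Proof of Theorem \ref{main} \textup{(a)}]
Take the ensemble of Lemma \ref{start}, and solve \eqref{HJ} with $w=0$ and $g_0=h$. For all $t$ we have $\Lip(u_t)\le1/4$ and $u_t\in\mathscr T$. Lemma \ref{stable}, with $\mathcal E=0$, gives $\E\|s_t-u_t\|^2\to0$. By Lemma \ref{ens} (3),
\begin{equation}\label{score}
J(\tau_t)=u_t(\tau_t),\qquad I_N(t)\to\varphi^*(\tau_t).
\end{equation}
The sequence $I_N(0)$ is bounded, so \eqref{heat} and dominated convergence give $\Ent_N(0)\to i^*(\tau)<\infty$. Hence $\Lambda(\tau)\le i^*(\tau)$ by Lemma \ref{ens} (1). The opposite inequality is in Proposition \ref{easy}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} \textup{(b)}]
Put $W=RS$, $m_k(t)=\tau_t(W^k)$ and $M_t(z)=1+2\sum_{k\ge1}m_k(t)z^k$. By \cite[Corollary 3.2]{IU}, on the unit disc $\mathbb D$ we have $M_t=M_0\circ\eta_t$, where $\eta_t(z)=ze^{-tM_0(\eta_t(z))}$.

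Since $\rho>0$, there are $r_0>1$ and $c>0$ such that $\Re M_0\ge c$ on $|\zeta|\le r_0$. For $t>0$ and $|z|\le r_0$, Rouch\'e's theorem shows that $\zeta=ze^{-tM_0(\zeta)}$ has exactly one root in that disc. This root extends $\eta_t$ holomorphically and has modulus at most $r_0e^{-ct}$. Cauchy's estimate gives
\begin{equation}\label{decay}
|m_k(t)|\le Ce^{-ct}r_0^{-k}.
\end{equation}

On $\mathscr X_N$ the entries $R,S$ are symmetries. For $a_k=\tr(W^k)$ one computes
\begin{equation}\label{ak}
\nabla_1a_k=\ii k(W^k-W^{-k}),\qquad \Delta a_k\equiv-ka_k-k\sum_{j=1}^{k-1}a_ja_{k-j},
\end{equation}
and the other components of $\nabla a_k$ vanish. Here $\equiv$ means equality up to a term that is constant on orbits. In \eqref{ak} this term is a quadratic form in $\tr R,\tr S$ with coefficients $O(k^2)$. Passing to the limit gives $m_k'=-km_k-k\sum_{j=1}^{k-1}m_jm_{k-j}$.

By \eqref{decay}, the series $\Phi_t=-\sum_km_k(t)a_k/k$ satisfies \eqref{background}. Its gradient $w_t$ satisfies $\Lip(w_t)\to0$ as $t\to\infty$, uniformly in $N$. Since $\frac12\|w_t\|^2=\sum_{j,l\ge1}m_jm_l(a_{|j-l|}-a_{j+l})$, we find
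\begin{equation}\label{error}
\partial_t\Phi_t-\Delta\Phi_t+\tfrac12\|\nabla\Phi_t\|^2\equiv-\sum_{j,l\ge1}m_{j+l}(t)\big(a_j-m_j(t)\big)\big(a_l-m_l(t)\big).
\end{equation}

Choose $T$ with $\Lip(w_T)\le1/8$. Then choose $\varepsilon(\rho)>0$ so that the solution $y$ in Proposition \ref{lip} with $y(0)=\varepsilon(\rho)$ stays below $1/8$ on $[0,T]$. On this interval, solve \eqref{HJ} with $g_0=h$ and put $v_t=w_t+\nabla g_t$. Then $\Lip(v_T)\le1/4$. For $t\ge T$, let $v_t$ be the gradient of the solution of \eqref{HJ} with zero background and with value $\Phi_T+g_T$ at time $T$. By Propositions \ref{lip} and \ref{approx}, the fields $v_t$ are uniformly Lipschitz and belong to $\mathscr T$.

Take the ensemble of Lemma \ref{start} for the potential $\Phi+h$. The error $\mathcal E_t$ of Lemma \ref{stable} vanishes for $t>T$. For $t<T$ it is the gradient of \eqref{error}, by \eqref{killing}, so
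$$\|\mathcal E_t\|\le C\sum_{l\ge1}r_0^{-l}|a_l-m_l(t)| .$$
This is bounded, and it tends to $0$ in probability along the heat flow. Therefore $\E\|s_t-v_t\|^2\to0$ for every $t$, and we conclude as in case (a).
\end{proof}

\subsection{Two projections}

\begin{proof}[Proof of Theorem \ref{main} \textup{(c)}]
By Theorem \ref{general} (1), it suffices to show that $\mathscr R(\tau)=0$ for two projections $P,Q$. We take $n=1$, with generators $R=2P-1$ and $S=2Q-1$. If $P$ or $Q$ is scalar then $\Lambda=\Lambda_L=0$, so we exclude this case.

Put $a=|\tau(P)-\tau(Q)|$ and $b=|\tau(P)+\tau(Q)-1|$. For $\sigma\sim\tau$, let $\omega_\sigma\ge0$ be the distribution of $RS$ minus $a\delta_{-1}+b\delta_1$. Denote its moments by $m_k(\sigma)$, and let $y_\pm=|1\pm e^{\ii\theta}|^2$. The formula of Hiai and Petz, in the form of \cite[Lemma 4.2]{IU}, reads
\begin{equation}\label{HP}
\Lambda(\sigma)=\frac12\sum_{k\ge1}\frac{m_k(\sigma)^2}{k}-\frac12\int(a\log y_++b\log y_-)\,d\omega_\sigma+\mathrm{const}.
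\end{equation}
Both sides are infinite outside generic position, since $\omega_\sigma$ then has an atom.

\emph{Step 1: bounds on $\omega_t:=\omega_{\tau_t}$.} Let $M_t$ be the Herglotz transform of $\omega_t$. With principal square roots, put
$$A(z)=a\frac{1-z}{1+z}+b\frac{1+z}{1-z},\qquad K_t=\sqrt{M_t}\,\sqrt{M_t+2A}.$$
This is the function $K$ of \cite{Ham}. The inequality $\cos^2\frac{\alpha+\beta}2\ge\cos\alpha\cos\beta$ gives $\Re K_t\ge\Re M_t>0$. By \cite[(3.5), (3.6) and Proposition 3.1]{IU}, every point of $\mathbb D$ is the endpoint of a curve $(z_r)_{r\le t}$ in $\mathbb D$ with $z'=z(M_r+A)(z)$, along which $K=K_r(z_r)$ is constant. We bound $\Re K$ by integrating this equation; compare \cite[Proposition 3.5]{Ham1}.

Suppose that $|K|$ exceeds a large absolute constant. Then $|z_r|\ge|z_0|\ge1/2$, so $\zeta=(z+z^{-1})/2$ is bounded. Also $\zeta'\ne0$, and $(M+A)^2=K^2+A^2$ gives
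$$(\zeta')^2=K^2(\zeta^2-1)+\big((a+b)\zeta+b-a\big)^2 .$$
Let $\lambda^2=K^2+(a+b)^2$ and $f_\pm=\zeta+(b^2-a^2)\lambda^{-2}\pm\zeta'/\lambda$. Then $f_\pm'=\pm\lambda f_\pm$ and $f_+f_-=1+O(|K|^{-2})$, while $f_++f_-$ is bounded. So $|f_+|$ stays between two positive absolute constants, and $t|\Re\lambda|\le C$.

It follows that $\Re M_t\le\Re K_t\le C(1+1/t)$ on $\mathbb D$. Thus $\omega_t$ has a density $\rho_t\le C(1+1/t)$ with respect to $d\theta/2\pi$, and $K_t\in H^2(\mathbb D)$. On the circle, $2\rho_t\Im(M_t+A)=\Im(K_t^2)$ is integrable. Hence \cite[Lemma 4.1]{IU} applies and gives
$$\int\big(\Im M_t+\Im A\big)^2d\omega_t=\varphi^*(\tau_t)\le1/t .$$
Here $\Im M_t$ is the conjugate function of $\rho_t$, and $\Im A=b\cot\frac\theta2-a\tan\frac\theta2$. Consequently, for every $t_1>0$,
\begin{equation}\label{apriori}
\sup_{t\ge t_1}\Big(\|\rho_t\|_\infty+\int\Big(\frac a{y_+}+\frac b{y_-}\Big)d\omega_t\Big)<\infty .
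\end{equation}

\emph{Step 2: choice of a potential.} Let $\psi(\theta)$ be an even real trigonometric polynomial and let $h=\tr\psi(RS)$. By the first formula in \eqref{ak}, $\nabla h=2\psi'(RS)$. A Lipschitz function of a unitary matrix is Lipschitz in $2$-norm with the same constant, so $\LL(h)\le2\pi\|\psi''\|_\infty$. By Fej\'er approximation, any even $C^{1,1}$ function with $2\pi\|\psi''\|_\infty\le L$ may therefore be used to bound $\Lambda_L$ from below.

Fix $t\ge t_1$ and an integer $\ell\ge1$. Let $\kappa(y)$ equal $-\log y$ for $y\ge1/\ell$, continued by its tangent line for $y<1/\ell$. Then
$$0\le-\log y-\kappa(y)\le\frac{\mathbf 1_{\{y<1/\ell\}}}{\ell y},\qquad\Big|\frac{d^2}{d\theta^2}\kappa(y_\pm)\Big|\le6\ell .$$
Define $\beta_k\in[0,1]$ by $k\beta_k=(2\ell-k)_+-2(\ell-k)_+$, so that $\beta_k=1$ for $k\le\ell$. Take
$$\psi=-\sum_{k\ge1}\beta_k\frac{m_k(\tau_t)}k\cos k\theta-\frac a2\kappa(y_+)-\frac b2\kappa(y_-).$$
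The second derivative of the series is $\ell$ times a difference of two Fej\'er means of $\rho_t$. Hence $2\pi\|\psi''\|_\infty\le C_1\ell$, with $C_1$ depending only on $t_1$. Completing the squares in \eqref{HP}, we obtain
\begin{align*}
(\Lambda-\Lambda_{C_1\ell})(\tau_t)
&\le\frac12\sum_{k\ge1}(1-\beta_k)^2\frac{m_k(\tau_t)^2}k
+\frac1{2\ell}\int_{y_+<1/\ell}\frac{a\,d\omega_t}{y_+}+\frac1{2\ell}\int_{y_-<1/\ell}\frac{b\,d\omega_t}{y_-}.
\end{align*}
The first term is at most $(2\ell)^{-1}\sum_{k>\ell}m_k(\tau_t)^2$. By \eqref{apriori}, $\ell$ times the right side is bounded uniformly in $\ell$ and $t\ge t_1$, and it tends to $0$ for each $t$. Dominated convergence gives $\mathscr R(\tau)=0$.
\end{proof}

\begin{rem}\label{example}\normalfont
Here are explicit instances of case (b). Let $P,Q$ have trace $1/2$ and density $\rho$ as in (b). By \eqref{HP} their law is an equilibrium for $\Phi$, so their liberation gradient is $\nabla\Phi$. Let $Y=cq(R,S)+Z$, where $q$ is a self-adjoint polynomial, $c$ is real, and $Z$ is a standard semicircular element free from $\{P,Q\}$.

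Take the ensemble of Lemma \ref{start} for the pair, and model $Z$ by an independent GUE matrix. Integration by parts as in \eqref{ibp} shows that the triple $(S,R,Y)$ has liberation gradient $\nabla(\Phi+h)$, with $h=\frac12\tr\big((Y-cq)^2\big)$. Since $\tr(Y^2)$ is constant on orbits, $\LL(h)=O(|c|)$ as $c\to0$. So the equality holds for small $c$. The common value is at least $-\chi_{orb}(P,Q)=\frac12\sum m_k^2/k$, which is unbounded as $\rho$ varies.
\end{rem}

\subsection{The Gaussian channel}

\begin{proof}[Proof of Corollary \ref{channel}]
Take $\mathbf X_0=X$, $\mathbf X_1=Y=X+Z$ and $h=-\sum_k\tr(x_ky_k)$. Then $\nabla h=\ii\sum_k[x_k,y_k]$, and
$$\LL(h)\le4\sum_k\|X_k\|_\infty(\|X_k\|_\infty+2)\le\frac{268}{1089}<\frac14 .$$
We have $\tau(Z_kq)=\tau\otimes\tau(\partial_kq)$, where $\partial_k$ is the free difference quotient in $y_k$. Applying this to $[y_k,q]$ and summing over $k$ gives $J=-\ii\sum_k[Z_k,Y_k]=\nabla h(\mathbf X)$. The law $\tau$ is embeddable, so $i^*(\tau)=\Lambda(\tau)$ by Theorem \ref{main} (a).

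It remains to compute this number. Let $g_t$ be as in the proof of case (a). By Proposition \ref{lip}, the oscillation of $g_t$ on an orbit is $O(e^{-t/4})$. Hence $P_N(h,x)=g_t(U\cdot x)+O(e^{-t/4})$, uniformly in $N$, $x$ and $U$.

Suppose that the two marginals of $x$ converge to those of $\tau$. By \cite{Voi2} we can choose $U$ so that $U\cdot x$ converges to their free product. Since $g_t\in\mathscr T$, it follows that $P_N(h,x)$ has a limit $\Pi$ which is the same for all such sequences. Taking sequences that converge to $\tau_t$ gives $\Pi=\lim_{t\to\infty}g_t(\tau_t)$. By \eqref{identity} and \eqref{score},
$$\Pi=h(\tau)+i^*(\tau)=i^*(\tau)-\sum_k\tau(X_k^2).$$
Since $h$ is continuous in $2$-norm, the same limit holds for norm-bounded microstates with no restriction on their spectra.

Fix $\xi_N\to X$. Let $Z_N$ be a GUE tuple, with density $\alpha_N\exp(-\frac{N^2}2\sum_k\tr z_k^2)$, and let $U$ be an independent Haar unitary. The density of $U(\xi_N+Z_N)U^*$ at $y$ is
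$$\alpha_N\exp\Big(-\frac{N^2}2\sum_k\tr(y_k^2+\xi_{N,k}^2)-N^2P_N\big(h,(\xi_N,y)\big)\Big).$$
On the microstate sets of $Y$ with a large norm cutoff, this equals $\alpha_N\exp(-N^2(p/2+i^*(\tau)+o(1)))$. The error is uniform, and tends to $0$ as $N\to\infty$ and the neighborhood shrinks. For a fixed neighborhood these sets have probability tending to $1$. Their volume is therefore $\alpha_N^{-1}\exp(N^2(p/2+i^*(\tau)+o(1)))$. Comparing with the case $X=0$ gives $\chi(Y)-\chi(Z)=i^*(\tau)$.

For the second assertion, use the input $(\sigma_kX_k)_k$ with $\sigma_k=c_k(1-c_k^2)^{-1/2}$. Then $2\sum_k\sigma_k\le1/33$, and the input and output have the law of $(X,Y)$ up to rescaling of each entry. The difference of free entropies is $\frac12\sum_k\log(1+\sigma_k^2)=-\frac12\sum_k\log(1-c_k^2)$.
\end{proof}

\end{document}
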